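\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{\bf Cocoercive Convex-Concave Interpolation and the Exact Deterministic Complexity of Cocoercive and Proximal Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smooth strongly convex minimization has exact interpolation conditions and an exactly optimal gradient method. We obtain both for a class of saddle-point problems with general coupling. The class consists of the smooth convex--concave functions whose saddle gradient is cocoercive once the strongly convex and strongly concave parts are removed. We find the smallest worst-case distance to a saddle point that a deterministic method can guarantee after $N$ gradient calls, when both blocks have dimension at least $2N+3$. The answer holds for every $N$, all block constants and all weights of the two blocks. It is given by a scalar recursion with three branches and is attained by an explicit single-loop method. For finite block condition numbers $\kappa_x,\kappa_y$, the optimal linear rate is
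\[
\max\left\{1-\frac1{\sqrt{\kappa_x}},\ 1-\frac1{\sqrt{\kappa_y}},\ \frac{\sqrt{\kappa_x\kappa_y}-1}{\sqrt{\kappa_x\kappa_y}+1}\right\}.
\]
The same theorem holds, with no smoothness assumption, for a proximal oracle with given step sizes.
\end{abstract}

\section{Introduction}

We study the saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{x\in\R^{d_x}}\ \max_{y\in\R^{d_y}} f(x,y)
\end{equation}
for a convex--concave $f$ whose coupling need not be bilinear. In the smooth strongly-convex-strongly-concave case, its first-order complexity is known up to constant factors. With one smoothness constant, it is of order $\sqrt{\kappa_x\kappa_y}\log(1/\varepsilon)$ \cite{zhz,ljj,foam}. The order for separate block constants was found recently in \cite{podlipnova}.

Much sharper results are available in minimization. The performance estimation problem (PEP) \cite{dt14}, combined with interpolation conditions \cite{thg}, led to methods whose guarantees cannot be improved for any number of steps. Examples are the optimized gradient method \cite{ogm,drori} and, under strong convexity, the information-theoretic exact method (ITEM) \cite{item,dt22} and its composite version \cite{proxitem}. Exact results also exist for fixed-point problems and monotone inclusions \cite{parkryu}. They do not settle \eqref{eq:spp}, because a method for an SPP may treat the blocks differently. Shugart and Altschuler \cite{sa} showed that this freedom helps even on quadratic functions.

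Krivchenko, Gasnikov and Kovalev \cite{kgk} set out to bring the PEP approach to SPPs. They solved the interpolation problem for nonsmooth convex--concave functions and for bilinear coupling, and left the smooth case with general coupling open. Their paper \cite{kgk2} gives necessary inequalities for functions with a Lipschitz or cocoercive saddle gradient.

Here we carry the approach through to an optimal method, for a smooth class $\cC$ defined by one cocoercivity inequality (Definition~\ref{def:C}). Without the variable $y$, this is exactly the class of smooth strongly convex functions. Theorem~\ref{thm:interp} gives necessary and sufficient two-point interpolation conditions for $\cC$. Our main result, Theorem~\ref{thm:main}, gives the best worst-case distance to a saddle point among all deterministic methods with $N$ gradient calls in dimensions $d_x,d_y\geq 2N+3$, together with a method that attains it. The answer is governed by a recursion
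\[
A_{k+1}=\min\{\Phi_x(A_k),\ \Phi_y(A_k),\ \Phi_{xy}(A_k)\}.
\]
The first two branches are the ITEM recursions of the two blocks, and the third accounts for the coupling. Thus each step is limited only by the worst of three obstacles, and their interaction costs nothing. The theorem also covers all convex--concave functions with prescribed, possibly zero, moduli of strong convexity and concavity, when they are accessed through a proximal oracle with given step sizes.

We do not treat randomized methods, and we do not solve the interpolation problem for the class of \cite{kgk} with an independent coupling constant $L_{xy}$. For strongly-convex-strongly-concave functions that merely have a Lipschitz gradient, the Appendix gives a variant of our method. It improves the constant in the single-loop rate of \cite{zhangxu} by a factor of at least $120$, but is not claimed to be exactly optimal.

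\section{Preliminaries}

All norms are Euclidean, and $t_+=\max\{t,0\}$. The symbol $\Delta$ denotes the increment of a quantity between two points. Standard facts on saddle functions can be found in \cite{rock}.

\begin{definition}
$\cS$ is the class of functions $h\colon\R^{d_x}\times\R^{d_y}\to\R$ that are convex in $x$ and concave in $y$. For $m_x,m_y\geq0$, the class $\cS_{m_x,m_y}$ consists of the functions $h+\frac{m_x}2\|x\|^2-\frac{m_y}2\|y\|^2$ with $h\in\cS$.
\end{definition}

\begin{definition}\label{def:C}
Let $0\leq\mu_x<L_x$ and $0\leq\mu_y<L_y$. For a differentiable $f$, put $T^x=\nabla_xf-\mu_xx$ and $T^y=-\nabla_yf-\mu_yy$. We write $f\in\cC=\cC_{\mu_x,\mu_y,L_x,L_y}$ if every pair of points satisfies
\begin{equation}\label{eq:C}
\ip{\Delta T^x}{\Delta x}+\ip{\Delta T^y}{\Delta y}\geq\frac{\|\Delta T^x\|^2}{L_x-\mu_x}+\frac{\|\Delta T^y\|^2}{L_y-\mu_y}.
\end{equation}
The block condition numbers are $\kappa_x=L_x/\mu_x$ and $\kappa_y=L_y/\mu_y$.
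\end{definition}

For one block, \eqref{eq:C} characterizes the class $\mathcal F_{\mu,L}$ of $L$-smooth $\mu$-strongly convex functions \cite{nesterov}. The next lemma compares $\cC$ with the class $\cS_{\mu_x,\mu_y,L_x,L_y,L_{xy}}$ of \cite{kgk}. That class requires $f(\cdot,y)\in\mathcal F_{\mu_x,L_x}$ and $-f(x,\cdot)\in\mathcal F_{\mu_y,L_y}$, and each partial gradient must be $L_{xy}$-Lipschitz in the other variable.

\begin{lemma}
With $L_{xy}=\frac12\sqrt{(L_x-\mu_x)(L_y-\mu_y)}$, we have
\[
\cS_{\mu_x,\mu_y,L_x,L_y,0}\subset\cC_{\mu_x,\mu_y,L_x,L_y}\subset\cS_{\mu_x,\mu_y,L_x,L_y,L_{xy}}.
\]
Moreover, if $m_x>\mu_x$ and $m_y>\mu_y$, then every $f\in\cS_{m_x,m_y}$ with a Lipschitz gradient belongs to $\cC_{\mu_x,\mu_y,L_x,L_y}$ for all sufficiently large $L_x,L_y$.
\end{lemma}

\begin{proof}
A function with zero coupling constant is separable, and \eqref{eq:C} is the sum of its two one-block inequalities. For the second inclusion, take $\Delta y=0$ in \eqref{eq:C}. This gives $f(\cdot,y)\in\mathcal F_{\mu_x,L_x}$ and
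\[
\frac{\|\Delta\nabla_yf\|^2}{L_y-\mu_y}\leq\ip{\Delta T^x}{\Delta x}-\frac{\|\Delta T^x\|^2}{L_x-\mu_x}\leq\frac{L_x-\mu_x}4\|\Delta x\|^2.
\]
The case $\Delta x=0$ is symmetric. In the last claim, $(T^x,T^y)$ is strongly monotone and Lipschitz, hence cocoercive.
\end{proof}

\begin{definition}\label{def:models}
We consider two oracle models.
\begin{itemize}
\item[(G)] The function $f$ belongs to $\cC_{\mu_x,\mu_y,L_x,L_y}$. A call at $(\hat x,\hat y)$ returns the value and the gradient of $f$ there. In each block we set $\eta=1/L$ and $m=\mu L/(L-\mu)$.
\item[(P)] The function $f$ belongs to $\cS_{m_x,m_y}$, and steps $\eta_x,\eta_y>0$ are given. A call at $(\hat x,\hat y)$ returns the unique saddle point $(x,y)$ of
\[
f(x,y)+\frac{\|x-\hat x\|^2}{2\eta_x}-\frac{\|y-\hat y\|^2}{2\eta_y},
\]
together with $f(x,y)$.
\end{itemize}
In both models and in each block, we put
\[
K=m+1/\eta,\qquad q=m/K\in[0,1).
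\]
A \emph{deterministic method} chooses each query, and its output $(\xi,\zeta)\in\R^{d_x}\times\R^{d_y}$, as an arbitrary function of the earlier answers.
\end{definition}

In model (G), $q_x=1/\kappa_x$ and $q_y=1/\kappa_y$. Both classes are invariant under translations, so we measure the initial distance from the origin.

\section{Interpolation conditions}

\subsection{Convex--concave functions}

\begin{definition}
A \emph{jet} is a tuple $P=(x,y,u,v,t)$ with $x,u\in\R^{d_x}$, $y,v\in\R^{d_y}$ and $t\in\R$. It is a \emph{jet of} $h\in\cS$ if $t=h(x,y)$, $u\in\partial_xh(x,y)$ and $v\in\partial_y(-h)(x,y)$. The \emph{slack} of an ordered pair of jets is
\begin{equation}\label{eq:slack}
S(P_i,P_j)=t_i-t_j-\ip{u_j}{x_i-x_j}-\ip{v_i}{y_j-y_i}.
\end{equation}
A family of jets is \emph{consistent} if all its slacks are nonnegative.
\end{definition}

\begin{theorem}[{$\cS$-interpolation \cite[Theorem 3.2]{kgk}}]\label{thm:kgk}
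A finite family of jets consists of jets of a single function $h\in\cS$ if and only if it is consistent.
\end{theorem}

The slack becomes affine in each argument after we split a jet into two halves. The first components of the halves are values of the two partial conjugates of $h$. One such conjugate was used for acceleration in \cite{foam,podlipnova}.

\begin{definition}
The \emph{row} and the \emph{column} of a jet $P$ are
\[
r(P)=(t+\ip vy,\ x,\ v),\qquad c(P)=(\ip ux-t,\ u,\ y).
\]
For arbitrary triples $r=(a,\bar x,\bar v)$ and $c=(b,\bar u,\bar y)$, also called rows and columns, put
\[
S(r,c)=a+b-\ip{\bar u}{\bar x}-\ip{\bar v}{\bar y}.
\]
A jet in the first argument of $S$ stands for its row, and a jet in the second argument stands for its column.
\end{definition}

This convention agrees with \eqref{eq:slack}, and $S(P,P)=0$. Expanding the definitions gives, for every jet $P$, row $r$ and column $c$,
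\begin{equation}\label{eq:three}
S(r,P)+S(P,c)-S(r,c)=\ip{u-\bar u}{x-\bar x}+\ip{v-\bar v}{y-\bar y}.
\end{equation}
Both the upper and the lower bound will come from this identity.

\begin{definition}
A jet \emph{answers} $w=(w^x,w^y)$ if $u+K_xx=w^x$ and $v+K_yy=w^y$. For $z=(z^x,z^y)$ and $t\in\R$, the \emph{solution jet} is
\[
Z(z,t)=(z^x,\ z^y,\ -m_xz^x,\ -m_yz^y,\ t).
\]
\end{definition}

Every $h\in\cS$ has exactly one jet that answers a given $w$. It is located at the saddle point of
\[
h(x,y)+\tfrac{K_x}2\|x\|^2-\tfrac{K_y}2\|y\|^2-\ip{w^x}x+\ip{w^y}y.
\]
In model (P), write $h=f-\frac{m_x}2\|x\|^2+\frac{m_y}2\|y\|^2$. A call at $(\hat x,\hat y)$ amounts to receiving the jet of $h$ that answers $(\hat x/\eta_x,\hat y/\eta_y)$. A point $z_*$ is a saddle point of $f$ exactly when $Z(z_*,h(z_*))$ is a jet of $h$.

\subsection{Smooth functions with general coupling}

A \emph{sample} is a tuple $(\hat x,\hat y,g^x,g^y,f)$. A family of samples is \emph{$\cC$-interpolable} if some function in $\cC$ has value $f_i$ and gradient $(g_i^x,g_i^y)$ at $(\hat x_i,\hat y_i)$ for every $i$. In each block, let
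\[
Q(d,e)=\frac{\|e\|^2}{2L}+\frac{\mu L}{2(L-\mu)}\Big\|d-\frac eL\Big\|^2.
\]
This is the remainder in the interpolation conditions for $\mathcal F_{\mu,L}$ \cite{thg}.

\begin{theorem}[$\cC$-interpolation]\label{thm:interp}
A finite family of samples is $\cC$-interpolable if and only if, for all $i,j$,
\begin{equation}\label{eq:interp}
\begin{aligned}
f_i\geq f_j&+\ip{g_j^x}{\hat x_i-\hat x_j}+\ip{g_i^y}{\hat y_i-\hat y_j}\\
&+Q_x(\hat x_i-\hat x_j,\ g_i^x-g_j^x)+Q_y(\hat y_i-\hat y_j,\ g_j^y-g_i^y).
\end{aligned}
\end{equation}
\end{theorem}

The necessary conditions in \cite[Theorem 8]{kgk2} contain one such remainder at a time. They concern functions whose saddle gradient is $\mu$-strongly monotone and $1/L$-cocoercive. That class equals $\cC_{0,0,L,L}$ for $\mu=0$ and contains $\cC_{\mu,\mu,L,L}$ for $\mu>0$.

As in \cite{thg}, we reduce the smooth problem to the nonsmooth one. Our reduction inverts the Moreau--Yosida regularization of saddle functions \cite{aw}. With the constants of model (G), assign to a sample the jet
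\begin{equation}\label{eq:transform}
\begin{gathered}
x=\hat x-\frac{g^x}{L_x},\qquad y=\hat y+\frac{g^y}{L_y},\qquad u=g^x-m_xx,\qquad v=-g^y-m_yy,\\
t=\varphi-\frac{m_x}2\|x\|^2+\frac{m_y}2\|y\|^2,\qquad\text{where}\quad\varphi=f-\frac{\|g^x\|^2}{2L_x}+\frac{\|g^y\|^2}{2L_y}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:transform}
The map \eqref{eq:transform} is a bijection from samples to jets with the following properties.
\begin{enumerate}
\item[(i)] The jet answers $(L_x\hat x,L_y\hat y)$. Samples with zero gradient correspond to solution jets at the same point.
\item[(ii)] $S(P_i,P_j)$ is the left side of \eqref{eq:interp} minus its right side.
\item[(iii)] Two samples satisfy \eqref{eq:C} if and only if
\[
S(P_i,P_j)+S(P_j,P_i)=\ip{\Delta u}{\Delta x}+\ip{\Delta v}{\Delta y}
\]
is nonnegative. In that case
\begin{equation}\label{eq:lip}
\frac{\|\Delta g^x\|^2}{L_x}+\frac{\|\Delta g^y\|^2}{L_y}\leq L_x\|\Delta\hat x\|^2+L_y\|\Delta\hat y\|^2.
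\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
From a jet we recover first $g^x,g^y$, then $\hat x,\hat y$, and then $f$. Claim (i) follows from $K=m+L$.

For (ii), completing squares twice gives
\begin{align*}
S(P_i,P_j)&=\varphi_i-\varphi_j-\ip{g_j^x}{x_i-x_j}-\ip{g_i^y}{y_i-y_j}-\tfrac{m_x}2\|\Delta x\|^2-\tfrac{m_y}2\|\Delta y\|^2\\
&=f_i-f_j-\ip{g_j^x}{\hat x_i-\hat x_j}-\ip{g_i^y}{\hat y_i-\hat y_j}\\
&\qquad-\frac{\|\Delta g^x\|^2}{2L_x}-\frac{m_x}2\|\Delta x\|^2-\frac{\|\Delta g^y\|^2}{2L_y}-\frac{m_y}2\|\Delta y\|^2.
\end{align*}
The last line is $-Q_x-Q_y$.

For (iii), put $T^x=g^x-\mu_x\hat x$. Then $u=T^x/(1-q_x)$ and $x=(1-q_x)\big(\hat x-T^x/(L_x-\mu_x)\big)$. Hence
\[
\ip{\Delta u}{\Delta x}=\ip{\Delta T^x}{\Delta\hat x}-\frac{\|\Delta T^x\|^2}{L_x-\mu_x},
\]
and likewise in the second block. This proves the equivalence. If the sum is nonnegative, adding $m_x\|\Delta x\|^2+m_y\|\Delta y\|^2$ to it shows that the left side of \eqref{eq:lip} is at most $\ip{\Delta g^x}{\Delta\hat x}-\ip{\Delta g^y}{\Delta\hat y}$. The Cauchy--Schwarz inequality then gives \eqref{eq:lip}.
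\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Necessity. Let $f\in\cC$, so that \eqref{eq:lip} holds everywhere. Fix $\varepsilon>0$ and multiply $L_x,L_y$ by $1+\varepsilon$. Inequality \eqref{eq:C} remains true. Apply \eqref{eq:transform}, with the enlarged constants, to all samples of $f$.

By \eqref{eq:lip} for the original constants, the map $(\hat x,\hat y)\mapsto(x,y)$ is the identity minus a strict contraction in the norm $(L_x\|\hat x\|^2+L_y\|\hat y\|^2)^{1/2}$. It is therefore a bi-Lipschitz bijection. So $\varphi$ and $t$ are functions of $(x,y)$ on the whole space, and we write $t=h(x,y)$. Since $\nabla f$ is Lipschitz, expanding the definition of $\varphi$ gives
\[
\Delta\varphi=\ip{g^x}{\Delta x}+\ip{g^y}{\Delta y}+O(\|\Delta x\|^2+\|\Delta y\|^2).
\]
Thus $h$ is differentiable and $(\nabla_xh,-\nabla_yh)=(u,v)$. This operator is monotone by Lemma~\ref{lem:transform}(iii), so $h\in\cS$. Theorem~\ref{thm:kgk} and Lemma~\ref{lem:transform}(ii) give \eqref{eq:interp} with the enlarged constants. It remains to let $\varepsilon\to0$.

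Sufficiency. By Lemma~\ref{lem:transform}(ii) and Theorem~\ref{thm:kgk}, the transformed samples are jets of some $h\in\cS$. For each $\hat z=(\hat x,\hat y)$, take the jet of $h$ that answers $(L_x\hat x,L_y\hat y)$ and transform it back. The result is a sample at $\hat z$. This defines a function $f$ and a vector field $g$ on the whole space. They agree with the data because the answering jet is unique.

Any two of these samples have nonnegative slacks, so they satisfy \eqref{eq:C} and \eqref{eq:lip}. In particular, $g$ is Lipschitz and
\[
0\leq S(P_i,P_j)\leq\ip{\Delta u}{\Delta x}+\ip{\Delta v}{\Delta y}=O(\|\Delta\hat z\|^2).
\]
By Lemma~\ref{lem:transform}(ii), $f_i-f_j-\ip{g_j}{\hat z_i-\hat z_j}=O(\|\Delta\hat z\|^2)$. Hence $g=\nabla f$ and $f\in\cC$.
\end{proof}

Conditions \eqref{eq:interp} are linear in the function values and in the Gram matrices of the two blocks. They can therefore be used in the semidefinite lifting of PEP described in \cite[Section 4]{kgk}.

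They also show that models (G) and (P) are the same game. In either model, a call at $(\hat x,\hat y)$ produces a jet that answers $(\hat x/\eta_x,\hat y/\eta_y)$. A finite list of answers comes from a function of the class with saddle point $z_*$ if and only if, for some $t$, the answers together with $Z(z_*,t)$ are consistent. From now on we work only with jets.

\subsection{Extension by one oracle answer}

The lower bound needs answers that fit several mutually inconsistent solution jets at once. The next lemma provides them. Its proof adapts the minimax argument behind Minty's extension theorem \cite{minty}.

\begin{lemma}\label{lem:extend}
Fix $w$, a finite nonempty set of rows, and a finite nonempty set of columns. Suppose that all $r=(a,\bar x,\bar v)$ and $c=(b,\bar u,\bar y)$ in the respective convex hulls satisfy
\begin{equation}\label{eq:extend}
S(r,c)+\frac{\|w^x-K_x\bar x-\bar u\|^2}{4K_x}+\frac{\|w^y-K_y\bar y-\bar v\|^2}{4K_y}\geq0.
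\end{equation}
Then some jet $P$ answers $w$ and satisfies $S(r,P)\geq0$ and $S(P,c)\geq0$ for all the given rows and columns.
\end{lemma}

\begin{proof}
Put $P=(x,y,w^x-K_xx,w^y-K_yy,t)$. The sum $S(r,P)+S(P,c)$ does not depend on $t$ and is jointly affine in $(r,c)$. By \eqref{eq:three}, it is a strongly concave quadratic function of $(x,y)$ whose maximum is the left side of \eqref{eq:extend}.

The convex hulls are compact, so the minimax theorem \cite{sion} gives
\[
\sup_{x,y}\Big[\min_rS(r,P)+\min_cS(P,c)\Big]\geq0.
\]
The supremum is attained, by strong concavity. Increasing $t$ lowers the first minimum and raises the second by the same amount. A suitable $t$ therefore makes both nonnegative.
\end{proof}

\section{Construction of the optimal method and the matching lower bound}

Fix weights $\omega_x,\omega_y>0$ for the initial distance. For $A\geq0$, define in each block
\[
\gamma=\omega/K,\qquad s=\sqrt{\gamma+qA},\qquad\sigma=\sqrt{\gamma+A}.
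\]
The three branches are
\[
\Phi_x(A)=\Big(\frac{s_x+\sigma_x}{1-q_x}\Big)^2,\qquad
\Phi_y(A)=\Big(\frac{s_y+\sigma_y}{1-q_y}\Big)^2,\qquad
\Phi_{xy}(A)=A+\frac{4(s_x+q_xs_y)(s_y+q_ys_x)}{(1-q_xq_y)^2}.
\]
Each of them is at least $A+\min\{\gamma_x,\gamma_y\}$. Hence the sequence
\begin{equation}\label{eq:rec}
A_0=0,\qquad A_{k+1}=\min\{\Phi_x(A_k),\ \Phi_y(A_k),\ \Phi_{xy}(A_k)\}
\end{equation}
increases to infinity. Put $\Omega_k^x=\omega_x+m_xA_k$ and $\Omega_k^y=\omega_y+m_yA_k$.

\begin{theorem}[Exact complexity]\label{thm:main}
The following statements hold in each of the models (G) and (P), for every $N\geq1$.
\begin{enumerate}
\item[(a)] The method \eqref{method} below, which does not depend on $N$, produces after $N$ calls a point $(\xi_N,\zeta_N)$ with
\[
\Omega_N^x\|\xi_N-x_*\|^2+\Omega_N^y\|\zeta_N-y_*\|^2\leq\omega_x\|x_*\|^2+\omega_y\|y_*\|^2.
\]
This holds in all dimensions, for every function of the class and each of its saddle points $(x_*,y_*)$.
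\item[(b)] Let $d_x,d_y\geq2N+3$ and $E_x,E_y\geq0$. For every deterministic method with $N$ calls, some function of the class has a saddle point $(x_*,y_*)$ such that the output $(\xi,\zeta)$ satisfies
\[
\|\xi-x_*\|^2\geq E_x,\qquad\|\zeta-y_*\|^2\geq E_y,\qquad\Omega_N^xE_x+\Omega_N^yE_y=\omega_x\|x_*\|^2+\omega_y\|y_*\|^2.
\]
\end{enumerate}
In particular, let $\theta_x,\theta_y\geq0$, not both zero, and measure the error by $\theta_x\|\xi-x_*\|^2+\theta_y\|\zeta-y_*\|^2$. For $d_x,d_y\geq2N+3$, the smallest worst-case error of a deterministic method under the condition $\omega_x\|x_*\|^2+\omega_y\|y_*\|^2\leq R^2$ is exactly
\begin{equation}\label{eq:value}
R^2e_N(\omega),\qquad\text{where}\quad e_N(\omega)=\max\Big\{\frac{\theta_x}{\Omega_N^x},\ \frac{\theta_y}{\Omega_N^y}\Big\}.
\end{equation}
\end{theorem}

Formula \eqref{eq:value} follows from (a), and from (b) with all the error placed in the block that attains the maximum. Note that one method is optimal for all $N$ and all $\theta_x,\theta_y$ at once.

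\subsection{The method}

The method keeps an averaged row $\bar r_k=(\bar a_k,\bar x_k,\bar v_k)$ and an averaged column $\bar c_k=(\bar b_k,\bar u_k,\bar y_k)$, both zero for $k=0$. Its estimate of the saddle point is
\begin{equation}\label{eq:center}
\xi_k=\frac{A_k(m_x\bar x_k-\bar u_k)}{2\Omega_k^x},\qquad\zeta_k=\frac{A_k(m_y\bar y_k-\bar v_k)}{2\Omega_k^y}.
\end{equation}
At step $k\geq0$, evaluate $s_x,s_y$ at $A_k$ and put
\[
\alpha=A_{k+1}-A_k,\qquad\beta=\frac\alpha{A_{k+1}},\qquad\tau_{xy}=\frac{s_x+q_xs_y}{s_y+q_ys_x}.
\]
Let $\tau$ be the projection of $\tau_{xy}$ onto $[\beta,1/\beta]$, and let $\lambda=\min\{1,\tau\}$ and $\nu=\min\{1,1/\tau\}$. The step is
\begin{equation}\label{method}\tag{$\mathcal M$}
\begin{aligned}
&x^\circ=(1-\lambda)\bar x_k+\lambda\xi_k,\qquad u^\circ=(1-\nu)\bar u_k-\nu m_x\xi_k,\\
&y^\circ=(1-\nu)\bar y_k+\nu\zeta_k,\qquad v^\circ=(1-\lambda)\bar v_k-\lambda m_y\zeta_k,\\
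&P=\text{the oracle's answer to }(u^\circ+K_xx^\circ,\ v^\circ+K_yy^\circ),\\
&\bar r_{k+1}=\bar r_k+\frac\beta\lambda\big(r(P)-\bar r_k\big),\qquad\bar c_{k+1}=\bar c_k+\frac\beta\nu\big(c(P)-\bar c_k\big).
\end{aligned}
\end{equation}
In model (G), the third line evaluates the gradient at $\big((u^\circ+K_xx^\circ)/L_x,\ (v^\circ+K_yy^\circ)/L_y\big)$ and applies \eqref{eq:transform}. The scalars $\bar a_k,\bar b_k$ are needed only in the analysis, so the method uses no function values.

\begin{lemma}\label{lem:tau}
The parameters of each step satisfy
\begin{equation}\label{eq:tau}
\alpha\,\frac{(\tau-q_x)^2}\tau\leq4s_x^2,\qquad\alpha\,\frac{(1-q_y\tau)^2}\tau\leq4s_y^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $A=A_k$. We have
\[
\tau_{xy}-q_x=\frac{s_x(1-q_xq_y)}{s_y+q_ys_x},\qquad1-q_y\tau_{xy}=\frac{s_y(1-q_xq_y)}{s_y+q_ys_x}.
\]
So both inequalities are equalities when $(\alpha,\tau)$ is replaced by $(\Phi_{xy}-A,\tau_{xy})$. Since $\alpha\leq\Phi_{xy}-A$, both hold at $\tau_{xy}$. This settles the case $\tau=\tau_{xy}$.

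Suppose that $\tau_{xy}<\tau=\beta\leq1$. The second inequality holds because its left side decreases on $(0,1]$. For the first, put $\tau_x=1-A/\Phi_x\geq\beta$. From $(1-q_x)A=\sigma_x^2-s_x^2$ we get $A=(\sigma_x-s_x)\sqrt{\Phi_x}$, and therefore
\[
(\Phi_x-A)\frac{(\tau_x-q_x)^2}{\tau_x}=\frac{\big((1-q_x)\Phi_x-A\big)^2}{\Phi_x}=4s_x^2.
\]
Since $\alpha\leq\Phi_x-A$, the first inequality holds at $\tau_x$ as well as at $\tau_{xy}$. Its left side is convex in $\tau$, so it holds at $\tau\in[\tau_{xy},\tau_x]$. The remaining case follows by exchanging the blocks and replacing $\tau$ with $1/\tau$.
\end{proof}

The analysis uses a quadratic certificate, in the spirit of estimate sequences \cite{nesterov} and geometric descent \cite{bls}. Define
\[
W_k(z)=A_k\big[S(\bar r_k,Z)+S(Z,\bar c_k)\big]-\omega_x\|z^x\|^2-\omega_y\|z^y\|^2,\qquad Z=Z(z,t).
\]
By \eqref{eq:three}, the bracket does not depend on $t$ and equals
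\[
S(\bar r_k,\bar c_k)+\ip{\bar u_k+m_xz^x}{\bar x_k-z^x}+\ip{\bar v_k+m_yz^y}{\bar y_k-z^y}.
\]
Thus the point \eqref{eq:center} maximizes $W_k$. With $M_k=\max W_k$, we have
\begin{equation}\label{eq:W}
W_k(z)=M_k-\Omega_k^x\|z^x-\xi_k\|^2-\Omega_k^y\|z^y-\zeta_k\|^2.
\end{equation}

\begin{lemma}\label{lem:step}
Let $A_{k+1}>A_k\geq0$ and $\tau\in[\beta,1/\beta]$ be arbitrary, and allow $\omega_x,\omega_y\geq0$ provided that $\Omega_k^x,\Omega_k^y>0$. Perform the step \eqref{method} with any jet $P=(x,y,u,v,t)$ such that
\[
(1-\lambda)S(\bar r_k,P)\geq0,\qquad(1-\nu)S(P,\bar c_k)\geq0.
\]
Put $(\dot x,\dot y,\dot u,\dot v)=(x-x^\circ,y-y^\circ,u-u^\circ,v-v^\circ)$. Then
\begin{equation}\label{eq:step}
\frac{\lambda\nu}\alpha(M_{k+1}-M_k)\leq\ip{\dot u}{\dot x}+\ip{\dot v}{\dot y}+\frac{\alpha\|m_x\dot x-\tau\dot u\|^2}{4\tau\Omega_{k+1}^x}+\frac{\alpha\|\tau m_y\dot y-\dot v\|^2}{4\tau\Omega_{k+1}^y}.
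\end{equation}
\end{lemma}

\begin{proof}
Let $D=\alpha/(\lambda\nu)$. Fix $z$ and put $Z=Z(z,0)$. Since $S$ is affine in each argument, the update gives
\[
\frac{W_{k+1}(z)-W_k(z)}D=\nu S(P,Z)+\lambda S(Z,P)-(1-\lambda)\nu S(\bar r_k,Z)-\lambda(1-\nu)S(Z,\bar c_k).
\]
Consider the row $r=(1-\lambda)\bar r_k+\lambda r(Z)$ and the column $c=(1-\nu)\bar c_k+\nu c(Z)$. By assumption,
\[
S(r,P)\geq\lambda S(Z,P),\qquad S(P,c)\geq\nu S(P,Z).
\]
Because $(1-\lambda)(1-\nu)=0$ and $S(Z,Z)=0$, we also have
\[
S(r,c)=(1-\lambda)\nu S(\bar r_k,Z)+\lambda(1-\nu)S(Z,\bar c_k).
\]
Hence $W_{k+1}(z)-W_k(z)\leq D\,[S(r,P)+S(P,c)-S(r,c)]$.

Write $z=(\xi_k+b^x,\zeta_k+b^y)$. Apply \eqref{eq:three} and \eqref{eq:W}, and use $\Omega_{k+1}=\Omega_k+m\alpha$ in each block:
\begin{align*}
W_{k+1}(z)&\leq W_k(z)+D\ip{\dot u+\nu m_xb^x}{\dot x-\lambda b^x}+D\ip{\dot v+\lambda m_yb^y}{\dot y-\nu b^y}\\
&=M_k+D\ip{\dot u}{\dot x}+D\ip{\nu m_x\dot x-\lambda\dot u}{b^x}-\Omega_{k+1}^x\|b^x\|^2\\
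&\qquad\ \ +D\ip{\dot v}{\dot y}+D\ip{\lambda m_y\dot y-\nu\dot v}{b^y}-\Omega_{k+1}^y\|b^y\|^2.
\end{align*}
Maximize over $b^x$ and $b^y$. Since $\lambda=\tau\nu$ and $D\nu^2=\alpha/\tau$, the result is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
At step $0$ we have $\beta=\lambda=\nu=1$, and at every step $\beta\leq\min\{\lambda,\nu\}$. So, for $k\geq1$, $\bar r_k$ and $\bar c_k$ are convex combinations of the rows and columns of earlier answers. All answers are consistent, and Lemma~\ref{lem:step} therefore applies at every step.

The choice of the query gives $\dot u=-K_x\dot x$ and $\dot v=-K_y\dot y$. Since $\Omega_{k+1}=K(s^2+q\alpha)$ in each block, the right side of \eqref{eq:step} equals
\[
K_x\|\dot x\|^2\left[\frac{\alpha(\tau+q_x)^2}{4\tau(s_x^2+q_x\alpha)}-1\right]+K_y\|\dot y\|^2\left[\frac{\alpha(1+q_y\tau)^2}{4\tau(s_y^2+q_y\alpha)}-1\right].
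\]
Both brackets are nonpositive by \eqref{eq:tau}. Hence $M_N\leq M_0=0$.

The solution jet at a saddle point $z_*$ is consistent with all answers, so $W_N(z_*)\geq-\omega_x\|x_*\|^2-\omega_y\|y_*\|^2$. Substituting \eqref{eq:W} proves the claim.
\end{proof}

This proof uses only consistency of jets. In model (P) it therefore remains valid when the oracle includes convex constraints on each block, with normal vectors absorbed into $u$ and $v$.

\subsection{The lower bound}

We build a resisting oracle in the sense of \cite{ny}. It keeps one candidate saddle point and a whole \emph{interval} of possible values at that point. Before each answer, it moves the candidate in fresh directions and shortens the interval. The length left at the end allows one last move away from the method's output. The next definition lists the sizes of these moves.

\begin{definition}\label{def:plan}
A \emph{plan} consists of nonnegative numbers $E_x,E_y$ and $(X_k,Y_k,p_k,p_k')_{k=1}^N$ with the following property. Define
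\[
\Gamma_N=m_xE_x+m_yE_y,\qquad\Gamma_{k-1}=\Gamma_k+q_xX_k+q_yY_k+p_k+p_k'.
\]
Then, for $k=1,\dots,N$ and all $\lambda,\nu\in[0,1]$,
\begin{equation}\label{eq:plan}
\lambda\nu\,\Gamma_k\leq(1-\lambda)\nu\,p_k+\lambda(1-\nu)\,p_k'+\frac{X_k}4(\lambda-q_x\nu)_+^2+\frac{Y_k}4(\nu-q_y\lambda)_+^2.
\end{equation}
The \emph{costs} of the plan are $B_x=E_x+\sum_kX_k/K_x$ and $B_y=E_y+\sum_kY_k/K_y$.
\end{definition}

\begin{lemma}\label{lem:adversary}
Let $d_x,d_y\geq2N+3$. For every plan and every deterministic method with $N$ calls, some function of the class has a saddle point with
\[
\|x_*\|^2=B_x,\qquad\|y_*\|^2=B_y,\qquad\|\xi-x_*\|^2\geq E_x,\qquad\|\zeta-y_*\|^2\geq E_y.
\]
\end{lemma}

\begin{proof}
We construct answers $P_1,\dots,P_k$, a point $z_k$, and an interval $[t_k^-,t_k^+]$ of length $\Gamma_k$. The answers will be consistent and satisfy
\begin{equation}\label{eq:inv}
S\big(P_i,Z(z_k,t_k^+)\big)\geq0,\qquad S\big(Z(z_k,t_k^-),P_i\big)\geq0\qquad(i\leq k).
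\end{equation}
Start with $z_0=0$ and any interval of length $\Gamma_0$.

We first record the effect of moving the candidate. Let $b=(b^x,b^y)$, where $b^x$ is orthogonal to $z^x,x_i,u_i$ and $b^y$ is orthogonal to $z^y,y_i,v_i$. By \eqref{eq:slack},
\begin{equation}\label{eq:move}
\begin{aligned}
S\big(P_i,Z(z+b,t')\big)&=S\big(P_i,Z(z,t)\big)+t-t'-m_x\|b^x\|^2,\\
S\big(Z(z+b,t'),P_i\big)&=S\big(Z(z,t),P_i\big)+t'-t-m_y\|b^y\|^2.
\end{aligned}
\end{equation}

Suppose the $k$th call asks for an answer to $w$. In each block, choose a unit vector orthogonal to the vectors of $w$, $z_{k-1}$ and $P_1,\dots,P_{k-1}$ in that block. This imposes at most $2k$ conditions. Call these vectors $e^x,e^y$ and put
\begin{gather*}
z_k=z_{k-1}+\big(\sqrt{X_k/K_x}\,e^x,\ \sqrt{Y_k/K_y}\,e^y\big),\\
t_k^+=t_{k-1}^+-q_xX_k-p_k,\qquad t_k^-=t_{k-1}^-+q_yY_k+p_k'.
\end{gather*}
The new interval has length $\Gamma_k$. Let $r^*=r(Z(z_k,t_k^-))$ and $c^*=c(Z(z_k,t_k^+))$. By \eqref{eq:inv} for $k-1$ and by \eqref{eq:move},
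\[
S(P_i,c^*)\geq p_k,\qquad S(r^*,P_i)\geq p_k'\qquad(i<k).
\]
Also $S(r^*,c^*)=-\Gamma_k$.

We apply Lemma~\ref{lem:extend} to the earlier rows together with $r^*$, and the earlier columns together with $c^*$. Let $r$ and $c$ be convex combinations that give weight $\lambda$ to $r^*$ and weight $\nu$ to $c^*$. Then
\[
S(r,c)\geq(1-\lambda)\nu\,p_k+\lambda(1-\nu)\,p_k'-\lambda\nu\,\Gamma_k.
\]
Only $r^*$ and $c^*$ have components along $e^x$ and $e^y$. Therefore
\begin{align*}
\ip{w^x-K_x\bar x-\bar u}{e^x}&=-\sqrt{K_xX_k}\,(\lambda-q_x\nu),\\
\ip{w^y-K_y\bar y-\bar v}{e^y}&=-\sqrt{K_yY_k}\,(\nu-q_y\lambda).
\end{align*}
Thus \eqref{eq:plan} implies \eqref{eq:extend}. The lemma gives an answer $P_k$ that preserves consistency and \eqref{eq:inv}.

After $N$ answers, the output $(\xi,\zeta)$ is determined. Choose unit vectors $e^x,e^y$ orthogonal to the vectors of the output, of $z_N$ and of all answers. This imposes at most $2N+2$ conditions in each block. Put
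\[
z_*=z_N+\big(\sqrt{E_x}\,e^x,\ \sqrt{E_y}\,e^y\big),\qquad t_*=t_N^+-m_xE_x=t_N^-+m_yE_y.
\]
By \eqref{eq:inv} and \eqref{eq:move}, the jets $P_1,\dots,P_N,Z(z_*,t_*)$ are consistent. Apply Theorem~\ref{thm:kgk} in model (P), or Lemma~\ref{lem:transform} and Theorem~\ref{thm:interp} in model (G). We obtain a function of the class that has saddle point $z_*$ and gives exactly these answers. Being deterministic, the method returns $(\xi,\zeta)$ on this function. The four relations follow from the orthogonality of the moves.
\end{proof}

Each branch of \eqref{eq:rec} is realized by one kind of move.

\begin{lemma}\label{lem:moves}
Let $A\geq0$, and let $\Phi$ be any of $\Phi_x(A)$, $\Phi_y(A)$, $\Phi_{xy}(A)$. There are $X,Y,p,p'\geq0$ that satisfy \eqref{eq:plan} with $\Gamma_k=1$ for all $\lambda,\nu\in[0,1]$, and
\begin{equation}\label{eq:price}
s_x^2X+s_y^2Y+A(p+p')=\Phi-A.
\end{equation}
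\end{lemma}

\begin{proof}
Put $U=(\lambda-q_x\nu)_+$ and $V=(\nu-q_y\lambda)_+$, so that $\lambda\leq U+q_x\nu$ and $\nu\leq V+q_y\lambda$.

First case: $\Phi=\Phi_{xy}$. We have $(1-q_xq_y)\lambda\leq U+q_xV$ and $(1-q_xq_y)\nu\leq V+q_yU$. Multiply these inequalities and use $2UV\leq\frac{s_y}{s_x}U^2+\frac{s_x}{s_y}V^2$. This gives $4\lambda\nu\leq XU^2+YV^2$ with
\[
X=\frac{4q_y+2(1+q_xq_y)s_y/s_x}{(1-q_xq_y)^2},\qquad Y=\frac{4q_x+2(1+q_xq_y)s_x/s_y}{(1-q_xq_y)^2}.
\]
Take $p=p'=0$. Then \eqref{eq:plan} holds, and
\[
s_x^2X+s_y^2Y=\frac{4\big(q_ys_x^2+q_xs_y^2+(1+q_xq_y)s_xs_y\big)}{(1-q_xq_y)^2}=\Phi_{xy}-A.
\]

Second case: $\Phi=\Phi_x$. Take $Y=p'=0$ and
\[
\vartheta=\frac{s_x}{\sigma_x},\qquad1+p=\frac{1+\vartheta}{1-q_x},\qquad X=\frac{(1+p)^2}\vartheta.
\]
Since $\nu\geq\nu^2$ and $p-(1+p)q_x=\vartheta$, we get
\[
\lambda\nu-(1-\lambda)\nu p\leq(1+p)\lambda\nu-p\nu^2\leq(1+p)U\nu-\vartheta\nu^2\leq\frac X4U^2.
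\]
This is \eqref{eq:plan}. Using $(1-q_x)A=\sigma_x^2-s_x^2$, we also obtain
\[
s_x^2X+A(1+p)=\frac{s_x+\sigma_x}{\sigma_x(1-q_x)}\cdot\frac{s_x(s_x+\sigma_x)+\sigma_x^2-s_x^2}{1-q_x}=\Phi_x.
\]

The case $\Phi=\Phi_y$ follows by exchanging $(x,\lambda,X,p)$ with $(y,\nu,Y,p')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We build a plan backwards, starting from $\Gamma_N=m_xE_x+m_yE_y$. Given $\Gamma_k$, apply Lemma~\ref{lem:moves} with $A=A_{k-1}$ and a branch that equals $A_k$. Multiply the four resulting numbers by $\Gamma_k$. This defines $(X_k,Y_k,p_k,p_k')$ and hence $\Gamma_{k-1}$.

By \eqref{eq:price} and $s^2=\gamma+qA_{k-1}$,
\[
(A_k-A_{k-1})\Gamma_k=\gamma_xX_k+\gamma_yY_k+A_{k-1}(\Gamma_{k-1}-\Gamma_k).
\]
That is, $\gamma_xX_k+\gamma_yY_k=A_k\Gamma_k-A_{k-1}\Gamma_{k-1}$. Summing over $k$ and using $A_0=0$ gives
\[
\omega_xB_x+\omega_yB_y=\omega_xE_x+\omega_yE_y+A_N\Gamma_N=\Omega_N^xE_x+\Omega_N^yE_y.
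\]
Lemma~\ref{lem:adversary} completes the proof.
\end{proof}

In model (P), the lower bound persists if the method may adaptively choose positive steps smaller than $\eta_x,\eta_y$. Such a call replaces $K$ by some $K'\geq K$ in Lemma~\ref{lem:extend}. The same moves still work, because $(K'\lambda-m\nu)_+^2/K'$ is nondecreasing in $K'$.

\subsection{Optimal rates}

In this subsection, optimality refers to deterministic methods in dimensions at least $2N+3$.

\begin{corollary}\label{cor:rates}
In both models, the following statements hold.
\begin{enumerate}
\item[(i)] If $q_x,q_y>0$, then for all weights
\[
\lim_{N\to\infty}e_N(\omega)^{1/(2N)}=\rho_*=\max\left\{1-\sqrt{q_x},\ 1-\sqrt{q_y},\ \frac{1-\sqrt{q_xq_y}}{1+\sqrt{q_xq_y}}\right\}.
\]
\item[(ii)] If $q_x=0<q_y$, then the optimal worst-case value of $\|\zeta-y_*\|^2$ is
\[
\frac{(1+o(1))\,R^2}{m_y\gamma_x\min\{1,4q_y\}\,N^2}\qquad(N\to\infty).
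\]
\item[(iii)] If both blocks have the same constants and weights, then the optimal worst-case ratio of the final to the initial Euclidean distance is $\big(\frac{1-q}{1+q}\big)^N$ for every $N$. In model (G), gradient descent--ascent with step $2/(L+\mu)$ attains it.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As $A\to\infty$, we have $s\sim\sqrt{qA}$ and $\sigma\sim\sqrt A$. The ratios $\Phi_x/A$, $\Phi_y/A$ and $\Phi_{xy}/A$ tend to the inverse squares of the three listed numbers. Hence $A_{k+1}/A_k\to\rho_*^{-2}$.

(ii) The differences $\sqrt{\Phi_x}-\sqrt A$, $\sqrt{\Phi_y}-\sqrt A$ and $\sqrt{\Phi_{xy}}-\sqrt A$ tend to $\sqrt{\gamma_x}$, $\infty$ and $2\sqrt{q_y\gamma_x}$, respectively. Hence $A_N\sim\gamma_x\min\{1,4q_y\}N^2$.

(iii) Here $\Phi_{xy}=A+4s^2/(1-q)^2$. This is the smallest branch, since
\[
(s+\sigma)^2\geq3s^2+\sigma^2=4s^2+(1-q)A\geq4s^2+(1-q)^2A.
\]
So each step multiplies $\Omega_k=Ks^2$ by $\big(\frac{1+q}{1-q}\big)^2$. Finally, for equal constants, \eqref{eq:C} says precisely that a descent--ascent step of size $2/(L+\mu)$ is a contraction with factor $\frac{L-\mu}{L+\mu}$.
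\end{proof}

Part (i) shows a threshold in model (G). Let $\kappa_x\geq\kappa_y$. Then $\rho_*=1-1/\sqrt{\kappa_x}$ if and only if
\[
\sqrt{\kappa_y}\leq2-1/\sqrt{\kappa_x}.
\]
In this range, the SPP has the same optimal rate as minimization over $x$ alone. Once $\kappa_y\geq4$, the coupling branch determines the rate.

The active branch can change during a run. For example, let $q_x=0$, $q_y>1/4$, and let $\gamma_y/\gamma_x$ be small. Then $\Phi_y$ is active at the first step, and $\Phi_x$ is active at all late steps. At the other extreme, letting $\omega_y\to\infty$ for fixed $N$ leaves only $\Phi_x$. This recovers the guarantee of ITEM \cite{item} and the value of the lower bound in \cite{dt22}.

The corollary also measures what is gained from having a saddle function rather than an arbitrary operator that satisfies \eqref{eq:C}. For equal constants and weights nothing is gained, since the contraction in (iii) holds for all such operators. For $\kappa_x>\kappa_y$, the rate on operators cannot be better than $(\kappa_x-1)/(\kappa_x+1)$ in sufficiently high dimension. To see this, place the hard instance of (iii) inside the $x$-block and set $T^y=0$. The rate $\rho_*$ on saddle functions is strictly smaller.

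Finally, we allow separate bounds on the two initial distances.

\begin{corollary}
Let $R_x,R_y>0$ and $d_x,d_y\geq2N+3$. Under the conditions $\|x_*\|\leq R_x$ and $\|y_*\|\leq R_y$, the infimum over deterministic methods of the worst-case error in Theorem~\ref{thm:main} equals
\[
\mathcal E=\inf_{\omega_x,\omega_y>0}(\omega_xR_x^2+\omega_yR_y^2)\,e_N(\omega).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}(a). For the lower bound, note that plans form a convex cone and that their costs are linear. Let $\mathcal U\subset\R_+^2$ be the set of points that dominate, coordinatewise, the costs of some plan with $\theta_xE_x+\theta_yE_y=1$. This set is convex and nonempty. The proof of Theorem~\ref{thm:main}(b) shows that
\[
\inf_{B\in\mathcal U}\ip\omega B\leq1/e_N(\omega)\qquad\text{whenever }\omega_x,\omega_y>0.
\]

Let $0<\mathcal E'<\mathcal E$ and $B^0=(R_x^2,R_y^2)$. Suppose that $B^0/\mathcal E'\notin\mathcal U$. Separation gives a nonzero $\omega$ with
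\[
\inf_{B\in\mathcal U}\ip\omega B\geq\ip\omega{B^0}/\mathcal E'.
\]
Since $\mathcal U$ is closed under increasing either coordinate, $\omega\geq0$. So the infimum is strictly larger than $\ip\omega{B^0}/\mathcal E$, and this remains true after a small increase of both weights. For the resulting positive weights, $\ip\omega{B^0}e_N(\omega)<\mathcal E$, a contradiction.

Hence $B^0/\mathcal E'\in\mathcal U$. Scale the corresponding plan by $\mathcal E'$ and apply Lemma~\ref{lem:adversary}. Every method then has worst-case error at least $\mathcal E'$.
\end{proof}

\section{Conclusion}

For the cocoercive class $\cC$, we found exact interpolation conditions and the exact worst-case distance achievable by deterministic gradient methods in high dimension. The same recursion solves the proximal problem for nonsmooth convex--concave functions. Both bounds rest on identity \eqref{eq:three}, and the interpolation theorem of \cite{kgk} turns the resisting oracle into a function. Exact complexity for the class with an independent coupling constant, and for randomized methods, is not settled here.

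\section{Appendix: Functions with a Lipschitz gradient}

Lemma~\ref{lem:step} does not need an exact oracle answer. An extragradient step \cite{korp} is accurate enough, and this removes the cocoercivity assumption from the upper bound, at the price of exactness.

Let $f\in\cS_{\mu_x,\mu_y}$ have an $L$-Lipschitz gradient, with $\mu_x,\mu_y>0$. Put
\[
\ell=L+\max\{\mu_x,\mu_y\},\qquad\delta=\sqrt{\mu_x\mu_y}/\ell\leq1/2.
\]
The operator $T=(T^x,T^y)$ of Definition~\ref{def:C} is $\ell$-Lipschitz. It gives the components $(u,v)$ of the jets of $h=f-\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\|y\|^2$.

We run \eqref{eq:center} and \eqref{method} with the parameters
\[
(m_x,m_y)=(\mu_x,\mu_y),\qquad\omega_x=\omega_y=0,\qquad A_k=(1+2\delta)^k,\qquad\tau=\sqrt{\mu_x/\mu_y}.
\]
The initial row and column are those of the jet of $h$ at a starting point $z_0$. In the third line of \eqref{method}, we take for $P$ the jet of $h$ at
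\[
z=z^\circ-\frac{T(z^\circ)-(u^\circ,v^\circ)}{(1+\delta)\ell},\qquad\text{where}\quad z^\circ=(x^\circ,y^\circ).
\]

\begin{theorem}
After $2k+1$ gradient evaluations, this method satisfies
\[
\mu_x\|\xi_k-x_*\|^2+\mu_y\|\zeta_k-y_*\|^2\leq\left(\frac{\|\nabla_xf(z_0)\|^2}{4\mu_x}+\frac{\|\nabla_yf(z_0)\|^2}{4\mu_y}\right)\left(1+\frac{2\sqrt{\mu_x\mu_y}}{L+\max\{\mu_x,\mu_y\}}\right)^{-k}.
\]
\end{theorem}

\begin{proof}
Since $\ell\geq2\max\{\mu_x,\mu_y\}$, we have $\beta=2\delta/(1+2\delta)\leq2\delta\leq\min\{\tau,1/\tau\}$. All jets of $h$ are consistent, so Lemma~\ref{lem:step} applies.

Put $d=(\dot x,\dot y)$ and $g=(\dot u,\dot v)$. As $\Omega_{k+1}=\mu A_{k+1}$ in each block, the right side of \eqref{eq:step} equals
\begin{equation}\label{eq:eg}
\ip gd+\frac{\|\delta\ell\,d-g\|^2}{2(1+2\delta)\ell}.
\end{equation}
Let $J=\|g\|^2+2\delta\ell^2\|d\|^2$. By construction, $g+(1+\delta)\ell\,d=T(z)-T(z^\circ)$, and this vector has norm at most $\ell\|d\|$. Squaring gives
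\[
\ip gd\leq-\frac J{2(1+\delta)\ell}.
\]
The Cauchy--Schwarz inequality gives $\|\delta\ell\,d-g\|^2\leq(1+\delta/2)J$. Since $(1+\delta)(1+\delta/2)\leq1+2\delta$, expression \eqref{eq:eg} is nonpositive. Hence $M_k\leq M_0$.

Because $A_0=1$ and $S(\bar r_0,\bar c_0)=0$, maximizing $W_0$ gives
\[
M_0=\frac{\|\nabla_xf(z_0)\|^2}{4\mu_x}+\frac{\|\nabla_yf(z_0)\|^2}{4\mu_y}.
\]
Finally, $W_k(z_*)\geq0$ by consistency, and \eqref{eq:W} yields the claim.
\end{proof}

For the same class and the same two gradient evaluations per iteration, the single-loop guarantee of \cite[Theorem 3.7]{zhangxu} contracts the squared distance by $\big(1+\sqrt{\mu_x\mu_y}/(120L)\big)^{-1}$ at its largest admissible step. The factor above is at most $\big(1+\sqrt{\mu_x\mu_y}/L\big)^{-1}$.

\end{document}
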